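# Nash Alignment for Annotator Populations with a Near-Optimal Number of Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

Best-of-Nash aligns a language model at inference time by generating responses, comparing all pairs, and sampling from the equilibrium of the resulting game. We determine, up to logarithmic factors, how many comparisons are needed when preferences come from a population of annotators who each rank the responses, and a comparison returns a preference probability. Such preferences may be cyclic and need not have low rank.

With an exact oracle, we find an $\eta$-approximate equilibrium among $n$ responses using $O(n\log^4 n/\eta)$ comparisons, and show that $\Omega(n\min\{n,1/\eta\})$ are necessary for $\eta\le1/128$. The best earlier bound we know, apart from reading all pairs, is the $O(n\log n/\eta^2)$ bound for arbitrary games. At inference time, $\tilde O(C/\eta^2)$ comparisons give expected duality gap $\eta+O(C\varepsilon)$ against all policies whose density ratio to the base policy is at most $C$. Here $\varepsilon$ is the root-mean-square error of the oracle, and the size of the response space plays no role. This count is optimal up to logarithmic factors when $C\ge8$ and $\eta\le1/\mathrm{polylog}(C)$, even if generations are free and only one response must be produced.

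## 1 Introduction

Annotators disagree, and their aggregate preference can be cyclic even when each of them is consistent. Nash Learning from Human Feedback (Munos et al., 2024) therefore seeks a policy that no other policy beats in a pairwise vote. In social choice this policy is called a maximal lottery (Fishburn, 1984; Maura-Rivero et al., 2025).

Hosseini, Mandal and Zhang (2026) brought this objective to inference time. Their algorithms, Best-of-Nash and Nash Mirror Descent, draw $N$ responses and evaluate a preference model on all $\binom N2$ pairs. Each evaluation is a call to a large model. They leave open whether choosing pairs actively can reduce this cost.

One generic improvement is classical. Grigoriadis and Khachiyan (1995) solve any bounded game with $n$ actions to accuracy $\eta$ by reading $O(\log n/\eta^2)$ columns of its matrix. The factor $1/\eta^2$ comes from averaging sampled opponents, and the saving disappears once $\eta\le n^{-1/2}$. That method makes no use of the fact that motivates the Nash objective: the matrix records the votes of a population. This leads to our question.

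> *How many pairs must be compared to find, or to sample from, an approximate Nash policy of a population of annotators?*

### 1.1 Our Contributions

Throughout, a query returns a preference probability, as in Hosseini et al. (2026).

1. **Active Nash.** For every population, with an exact oracle, we compute an $\eta$-approximate maximal lottery on $n$ responses from $O(n\log^4 n/\eta)$ queries (Corollary 1). More generally, a bounded zero-sum game with factorization norm at most $\Gamma\ge1$ can be solved from $\tilde O(\Gamma/\eta)$ rows and columns (Corollary 2).
2. **Active Best-of-Nash.** If the true preference is a population, $\tilde O(C/\eta^2)$ queries give expected gap $\eta+O(C\varepsilon(x))$ against all policies with density ratio at most $C$ (Theorem 2). The learned oracle need not be a population, and its error $\varepsilon(x)$ need not be known.
3. **Matching Lower Bounds.** Both query counts for populations are optimal up to logarithmic factors. The first is optimal for $1/n\le\eta\le1/128$ (Theorem 3). The second is optimal for $C\ge8$ and $\eta\le1/\mathrm{polylog}(C)$ (Theorem 4).

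The algorithm tracks the lotteries that still beat everything it has read. It also keeps a vector of sampling weights that only increases, raising it just enough to dominate one of these lotteries. Two facts combine. The total weight stays logarithmic, however many rounds occur. And for a population, the sampled columns answer *every* dominated lottery to within $\tilde O(1/K)$, where $K$ is the sampling rate. Columns can therefore be reused throughout the run.

### 1.2 Related Work

**Alignment with General Preferences.** Hosseini et al. (2026) obtain gap $O(\varepsilon(x)\mathcal C_{\rm uni}(x))$, where $\mathcal C_{\rm uni}(x)=1/\min_y\pi_{\rm ref}(y|x)$ is at least the number of possible responses. They use more than $\mathcal C_{\rm uni}(x)$ generations and compare all pairs. Restricting attention to covered comparators follows the reward-based theory of Huang et al. (2025); see also Sriraman and Block (2026).

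**Solving Games from Few Entries.** Clarkson, Hazan and Woodruff (2012) extend the sampling method of Grigoriadis and Khachiyan, again with quadratic dependence on $1/\eta$. Retaining columns and re-solving is the idea behind the double oracle method (McMahan et al., 2003). Charikar, Ramakrishnan and Wang (2025) show that every election has an $\eta$-approximate maximal lottery with support $O(1/\eta^2)$, independently of $n$. Their proof samples from an exact equilibrium, so it does not bound the cost of finding one. Alon, Gonen, Hazan and Moran (2021) use discrepancy to improve the quadratic dependence on the margin in boosting, where the cost is the number of calls to a weak learner.

**Tools.** Our weight update is the entropic form of online fractional covering (Buchbinder and Naor, 2009; Bhattacharya et al., 2023). The covering estimate in Lemma 2 is a standard composition of entropy bounds (Carl, 1985; Pajor and Tomczak-Jaegermann, 1986). Lemma 3 is a multiscale margin argument in the tradition of Schapire et al. (1998). Our hard populations are assembled by the methods of McGarvey (1953) and Alon (2002).

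## 2 Preliminary

Fix a prompt $x$ and omit it from the notation. Let $\mathcal Y$ be a finite response space and $\pi_{\rm ref}$ the base policy. The true preference $\mathbb P^*$ and the oracle $\widehat{\mathbb P}$ are skew-symmetric, with margins
$$A(y,y')=\mathbb P^*(y\succ y')-\tfrac12,\qquad \hat A(y,y')=\widehat{\mathbb P}(y\succ y')-\tfrac12 .$$
We extend margins bilinearly to policies. A query returns one value of $\hat A$. The oracle error is defined by
$$\varepsilon^2(x)=\mathbb E_{y,y'\sim\pi_{\rm ref}}\big[(\hat A(y,y')-A(y,y'))^2\big].$$

**Annotator Populations.** We call $A$ a *population* if there is a random strict ranking of $\mathcal Y$ that places $y$ above $y'$ with probability $\mathbb P^*(y\succ y')$, for all $y\ne y'$. The number of annotators is unrestricted. Bradley–Terry models and all their mixtures are populations.

**Duality Gap and Coverage.** By skew-symmetry, $\mathrm{DualGap}(\hat\pi)=2\max_\pi A(\pi,\hat\pi)$. For $C\ge1$, define
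$$\mathrm{DualGap}_C(\hat\pi)=2\max_{\pi\le C\pi_{\rm ref}}A(\pi,\hat\pi).$$
The two quantities coincide when $C=\mathcal C_{\rm uni}(x)$.

**Factorization Norm.** The norm $\gamma_2(A)$ is the least $\Gamma$ for which $A_{ij}=\Gamma\langle u_i,v_j\rangle$ with vectors of Euclidean length at most one. It is unchanged by repeating rows or columns. The margin matrix of any $n$ responses from a population has $\gamma_2\le\log_2(2n)$ (Lemma 1).

**Notation.** Inequalities between vectors are coordinatewise, $f_+=\max(f,0)$, and $\nu(T)=\sum_{j\in T}\nu_j$. We write $\Delta(U)$ for the lotteries supported on $U$, and $\Delta_n=\Delta([n])$. For a sufficiently large absolute constant $c_\Lambda$, let
$$\Lambda(\Gamma,n,m,\delta)=c_\Lambda\big(\Gamma\log(2n)\log(2m)+\log(1/\delta)\big).$$
For $g\in[-\frac12,\frac12]^U$ and $\kappa\ge1/|U|$, linear programming duality gives
$$\max_{p\in\Delta(U),\ p\le\kappa}\langle p,g\rangle=\min_{|t|\le1/2}\Big\{t+\kappa\sum_{j\in U}(g_j-t)_+\Big\}.\tag{1}$$

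## 3 The Active Nash Algorithm

We first consider a fixed list of $n$ responses. The algorithm has a sampling rate $K$ and a smoothness parameter $k$, both integers, with $1\le k\le\min(n,K)$. For a set $U$ of columns, define
$$\mathcal R=\{r\in\Delta_n:r\le1/k\},\qquad \mathcal P(U)=\{p\in\Delta(U):p\le12/k\}.$$
When $k=1$ the caps are vacuous. Larger $k$ protects against oracle error.

---

**Algorithm 1: Active Nash**

**Input:** query access to an $n\times n$ margin matrix $\hat A$, and parameters $k,K$.

Set $U=[k]$, $\nu=0$, $\nu'=(1/n,\dots,1/n)$ and $\tau=1/K$. Repeat:

1. Add each $j\notin U$ to $U$ independently with probability $1-e^{-K(\nu'_j-\nu_j)}$. Set $\nu\leftarrow\nu'$.
2. If $|U|>4K\log(en/k)$, **return** the uniform lottery. Otherwise query every unread column in $U$.
3. Let $W=\{r\in\mathcal R:\ r^\top\hat Ap\ge\tau\text{ for all }p\in\mathcal P(U)\}$.
4. If $W=\emptyset$, **return** $\hat p\in\arg\min_{p\in\mathcal P(U)}\max_{r\in\mathcal R}r^\top\hat Ap$.
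5. If some $r\in W$ satisfies $r\le\nu$, set $\tau\leftarrow2\tau$. Otherwise set
$$\nu'\leftarrow\arg\min_{z\in W+\mathbb R^n_{\ge0}}\ \sum_j\Big(z_j\log\frac{z_j}{\nu_j}-z_j+\nu_j\Big).$$

---

Steps 3–5 use only columns already read. They consist of linear programs and one convex program, which we take to be solved exactly.

**Theorem 1.** *Let $A$ and $\hat A$ be skew-symmetric $n\times n$ matrices with entries in $[-\frac12,\frac12]$. Suppose $\gamma_2(A)\le\Gamma$, where $\Gamma\ge1$, and let $\delta\in(0,1)$. Algorithm 1 terminates after reading at most $4K\log(en/k)$ columns of $\hat A$. With probability at least $1-\delta-e^{-K}$, its output satisfies*
$$\max_{r\in\mathcal R}r^\top A\hat p\ \le\ \frac{2\Lambda(\Gamma,n,K,\delta)}{K}+\frac{12\|\hat A-A\|_F}{k}.$$

The supporting lemmas are stated and proved in Appendix A.

*Proof.* Step 2 enforces the budget, and Lemma 4 gives termination. By Lemma 5(a), the algorithm returns in step 2 with probability at most $e^{-K}$.

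Write $\Lambda=\Lambda(\Gamma,n,K,\delta)\ge1$ and $\xi=4\|\hat A-A\|_F/k$. Every $r\in\mathcal R$ and $p\in\mathcal P(U)$ satisfy $\|r\|_2^2\le1/k$ and $\|p\|_2^2\le12/k$. Hence
$$|r^\top(\hat A-A)p|\le\xi.\tag{2}$$

Consider all pairs $(\alpha,\beta)=(Kr,\frac Kk\mathbf 1_U)$, where $(\nu,U)$ is the state after some execution of step 1 and $r\in\Delta_n$ satisfies $r\le\nu$. By Lemma 5(b), this family meets the hypothesis of Lemma 3. So, with probability at least $1-\delta$, in every round and for every lottery $r\le\nu$ and every $|t|\le\frac12$,
$$\sum_jr_j\big((Ar)_j-t\big)_+\le\frac{12}k\sum_{j\in U}\big((Ar)_j-t\big)_++\frac\Lambda K.\tag{3}$$

Assume that (3) holds and that step 5 doubles $\tau$, with witness $r\in W$, $r\le\nu$. Since $r^\top Ar=0$, the left side of (3) is at least $-t$. Thus, for every $|t|\le\frac12$,
$$t+\frac{12}k\sum_{j\in U}\big((Ar)_j-t\big)_+\ge-\frac\Lambda K .$$
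By (1), some $p\in\mathcal P(U)$ has $p^\top Ar\ge-\Lambda/K$, that is, $r^\top Ap\le\Lambda/K$. Since $r\in W$, inequality (2) gives $\tau\le\Lambda/K+\xi$ before the doubling. It follows that $\tau\le2\Lambda/K+2\xi$ throughout the run.

When the algorithm returns in step 4, we have $\max_{r\in\mathcal R}\min_{p\in\mathcal P(U)}r^\top\hat Ap<\tau$. The minimax theorem gives $\max_{r\in\mathcal R}r^\top\hat A\hat p<\tau$. Applying (2) again yields $\max_{r\in\mathcal R}r^\top A\hat p\le2\Lambda/K+3\xi$. ∎

**Corollary 1.** *For every population on $n\ge2$ responses and every $\eta\in(0,1)$, $O(n\log^4n/\eta)$ exact queries suffice to compute a lottery with $\mathrm{DualGap}\le\eta$, with probability at least $1-1/(10n)$.*

*Proof.* If $\eta<1/n$, read the whole matrix. Otherwise apply Lemma 1 and Theorem 1 with $k=1$, $\delta=1/(20n)$ and $K=\lceil c\log^3n/\eta\rceil$, for a large constant $c$. ∎

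**Corollary 2.** *Let $B\in[-1,1]^{m\times n}$ be a zero-sum game with $\gamma_2(B)\le\Gamma$, where $\Gamma\ge1$ is given, and let $\eta\in(0,1)$. Reading $(\Gamma/\eta)\,\mathrm{polylog}(2mn\Gamma/\eta)$ rows and columns suffices to find strategies with duality gap at most $\eta$, with probability at least $9/10$.*

*Proof.* Define $A_{(i,j),(i',j')}=(B_{ij'}-B_{i'j})/4$. Then $\gamma_2(A)\le\Gamma$, and each column of $A$ is determined by one row and one column of $B$. For a lottery $p$ on pairs, $4\max_{(i,j)}(Ap)_{(i,j)}$ is the duality gap of its two marginals in $B$. Apply Theorem 1 with $k=1$. ∎

## 4 The Active Best-of-Nash Algorithm

We now run Active Nash on responses generated by the base policy.

---

**Algorithm 2: Active Best-of-Nash**

**Input:** base policy $\pi_{\rm ref}$, oracle $\widehat{\mathbb P}$, coverage level $C\ge1$, integer $K\ge1$.

1. Draw $N=\lceil12CK\rceil$ independent responses $y_1,\dots,y_N\sim\pi_{\rm ref}$.
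2. Run Algorithm 1 on $(\hat A(y_i,y_j))_{i,j}$ with $k=K$.
3. **Return** the resulting lottery $\hat\pi$ on the generated responses.

---

**Theorem 2.** *Suppose that the true preference is a population and that the oracle is skew-symmetric. Algorithm 2 makes $O(CK^2\log(2C))$ queries and satisfies*
$$\mathbb E\big[\mathrm{DualGap}_C(\hat\pi)\big]\le O\Big(C\varepsilon(x)+\frac{\log^3(2CK)}K\Big).$$
*In particular, $\tilde O(C/\eta^2)$ queries on $\tilde O(C/\eta)$ generated responses give expected gap at most $\eta+O(C\varepsilon(x))$.*

Since $\mathrm{DualGap}_C$ is convex, the bound also holds for the overall law of one response drawn from $\hat\pi$.

*Proof.* The number of queries is at most $4NK\log(eN/K)$.

*The gap within the sample.* Let $g(y)=A(y,\hat\pi)$ and $G=\max_{r\in\mathcal R}\sum_ir_ig(y_i)$. By Jensen's inequality, the error matrix on the sample has expected Frobenius norm at most $N\varepsilon(x)$. Lemma 1 and Theorem 1, with $\delta=1/N$, therefore give
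$$\mathbb E[G]\le O\big(C\varepsilon(x)+\log^3N/K\big).\tag{4}$$
By (1), there is $t\in[-\frac12,\frac12]$, determined by the sample and $\hat\pi$, such that
$$G=t+\frac1K\sum_i(g(y_i)-t)_+ .$$

*The gap against covered policies.* Let $y'_1,\dots,y'_N$ be an independent sample from $\pi_{\rm ref}$. Every $\pi\le C\pi_{\rm ref}$ satisfies $A(\pi,\hat\pi)\le t+C\,\mathbb E_{y\sim\pi_{\rm ref}}(g(y)-t)_+$. Hence
$$\tfrac12\mathbb E[\mathrm{DualGap}_C(\hat\pi)]\le\mathbb E\Big[t+\frac CN\sum_i(g(y_i')-t)_+\Big].\tag{5}$$

Generate the two samples by drawing $N$ pairs and then using a fair coin in each pair to decide which member is $y_i$. Condition on the $2N$ responses. Their margin matrix has $\gamma_2\le\log_2(4N)$. Let $\alpha,\beta\in\{0,1\}^{2N}$ indicate the primed and unprimed members, respectively.

For fixed $T\subseteq[2N]$, each pair contributes a factor $1$, $e^{-1}$ or $(e^{1/2}+e^{-3/2})/2$ to $\mathbb E\,e^{(\alpha(T)-3\beta(T))/2}$. All three are at most one, so
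$$\Pr[\alpha(T)>3\beta(T)+2s]\le e^{-s}.$$
Apply Lemma 3 with $m=N$ and $\delta=1/N$. Its conclusion is uniform over lotteries and thresholds, so it applies to $\hat\pi$ and $t$. On its failure event the primed sum is at most $N$. Thus
$$\mathbb E\sum_i(g(y_i')-t)_+\le12\,\mathbb E\sum_i(g(y_i)-t)_++O(\log^3N).$$
Since $12C/N\le1/K$, the right side of (5) is at most $\mathbb E[G]+O(\log^3N/K)$. Now apply (4). ∎

**Remark 1 (Savings from active selection).** On $N=\tilde O(C/\eta)$ responses, comparing all pairs costs $\tilde O(C^2/\eta^2)$, and the method of Grigoriadis and Khachiyan costs $\tilde O(C/\eta^3)$. Theorem 2 saves a factor $C$ over the first and a factor $1/\eta$ over the second, up to logarithms.

## 5 Lower Bounds

Both lower bounds hold for randomized adaptive algorithms with an exact oracle. The first concerns computing a lottery.

**Theorem 3.** *Let $n\ge4$ and $0<\eta\le1/128$. Suppose that an algorithm makes at most $Q$ queries and, on every population on $n$ responses, returns a lottery with $\mathrm{DualGap}\le\eta$ with probability at least $9/10$. Then $Q=\Omega(n\min\{n,1/\eta\})$.*

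An inference-time algorithm has an easier task. It produces one response, and only the overall law of that response must be good. This requires a separate construction.

**Theorem 4.** *There are absolute constants $c,c_0>0$ with the following property. Let $C\ge8$, and let $K\ge c_0\log^4(CK)$ be an odd integer. Consider any algorithm that makes at most $cCK^2/\log^3(CK)$ queries and outputs one response. There are a base policy and a population for which the law $\hat\pi$ of its output satisfies*
$$\mathrm{DualGap}_C(\hat\pi)\ge\frac{c}{K\log^2(CK)}.$$
*This holds even if the algorithm knows $\pi_{\rm ref}$ and has free access to every response.*

*Proof Sketch.* For Theorem 3, a hide-and-seek game forces a good lottery to put mass $\Omega(1/m)$ on $\Omega(m)$ responses, where $m\asymp\min\{n,1/\eta\}$. One hidden entry, in any of $\Omega(mn)$ positions, can then spoil it.

For Theorem 4, each of $K$ visible responses has a hidden rival among about $CK$ others. Finding one rival costs about $CK$ queries. Outputting that rival is not enough, because some responses in a third group beat the rivals on average. These can be recognized only after $\tilde\Omega(K)$ rivals have been found.

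The full proofs are in Appendix B.

**Remark 2 (Optimality).** Theorem 4 shows that gap $\eta$ requires $\Omega\big(C/(\eta^2\log^7(C/\eta))\big)$ queries whenever $C\ge8$ and $\eta\log^6(C/\eta)$ is below a small constant. With Theorem 2, the complexity in this range is $\tilde\Theta(C/\eta^2)$. The term $C\varepsilon(x)$ is also unavoidable in general. The two true preferences in Theorem 3 of Hosseini et al. (2026) are populations by Lemma 6(a), so their lower bound applies with $C=\mathcal C_{\rm uni}(x)$.

## 6 Conclusion and Limitations

For annotator populations, an exact oracle and the parameter ranges above, computing an approximate maximal lottery takes $\tilde\Theta(n/\eta)$ comparisons, and inference-time alignment at coverage $C$ takes $\tilde\Theta(C/\eta^2)$. One algorithm attains both bounds.

The results need an oracle that returns probabilities, and they do not apply when a query returns a single vote. Coverage is measured by the maximum density ratio. We have not optimized the logarithmic factors or the computation between queries, and we have run no experiments. It remains open whether the logarithmic factors in Corollary 1 can be removed.

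## References

- N. Alon. Voting paradoxes and digraphs realizations. *Advances in Applied Mathematics*, 2002.
- N. Alon, A. Gonen, E. Hazan and S. Moran. Boosting simple learners. *STOC*, 2021.
- S. Bhattacharya, N. Buchbinder, R. Levin and T. Saranurak. Chasing positive bodies. *FOCS*, 2023.
- N. Buchbinder and J. Naor. Online primal-dual algorithms for covering and packing. *Mathematics of Operations Research*, 2009.
- B. Carl. Inequalities of Bernstein–Jackson-type and the degree of compactness of operators in Banach spaces. *Annales de l'Institut Fourier*, 1985.
- M. Charikar, P. Ramakrishnan and K. Wang. Approximately dominating sets in elections. arXiv:2504.20372, 2025.
- K. Clarkson, E. Hazan and D. Woodruff. Sublinear optimization for machine learning. *Journal of the ACM*, 2012.
- P. Fishburn. Probabilistic social choice based on simple voting comparisons. *Review of Economic Studies*, 1984.
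- D. Freedman. On tail probabilities for martingales. *Annals of Probability*, 1975.
- M. Grigoriadis and L. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. *Operations Research Letters*, 1995.
- H. Hosseini, D. Mandal and D. Zhang. Inference-time Nash alignment. arXiv:2609.08082, 2026.
- A. Huang, A. Block, Q. Liu, N. Jiang, A. Krishnamurthy and D. Foster. Is Best-of-N the best of them? Coverage, scaling, and optimality in inference-time alignment. arXiv:2503.21878, 2025.
- R.-R. Maura-Rivero, M. Lanctot, F. Visin and K. Larson. Jackpot! Alignment as a maximal lottery. arXiv:2501.19266, 2025.
- D. McGarvey. A theorem on the construction of voting paradoxes. *Econometrica*, 1953.
- H. B. McMahan, G. Gordon and A. Blum. Planning in the presence of cost functions controlled by an adversary. *ICML*, 2003.
- R. Munos et al. Nash learning from human feedback. *ICML*, 2024.
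- A. Pajor and N. Tomczak-Jaegermann. Subspaces of small codimension of finite-dimensional Banach spaces. *Proceedings of the AMS*, 1986.
- R. Schapire, Y. Freund, P. Bartlett and W. S. Lee. Boosting the margin. *Annals of Statistics*, 1998.
- V. Sriraman and A. Block. Revisiting the (sub)optimality of Best-of-N for inference-time alignment. arXiv:2603.05739, 2026.

## Appendix A: Omitted Proofs from Section 3

The first lemma is the familiar dyadic factorization of a triangular matrix.

**Lemma 1.** *The margin matrix of any list of $n$ responses from a population, with repetitions allowed, has $\gamma_2\le\log_2(2n)$.*

*Proof.* Since $\gamma_2$ is a norm and ignores repetitions, it suffices to treat one ranking of distinct responses. Label positions by binary strings of length $\lceil\log_2n\rceil$. Split the matrix into one piece for each $\ell$, containing the pairs whose labels first differ at bit $\ell$.

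In piece $\ell$, let $v_j$ be the basis vector indexed by the first $\ell$ bits of $j$. Let $u_i$ be the basis vector indexed by the first $\ell$ bits of $i$ with the last one flipped, multiplied by the appropriate sign. The piece equals $\frac12\langle u_i,v_j\rangle$. Sum over $\ell$. ∎

In Lemmas 2 and 3, $A\in[-\frac12,\frac12]^{n\times n}$ is a fixed matrix with $\gamma_2(A)\le\Gamma$, where $\Gamma\ge1$, and
$$\mathcal F=\{Ar-t\mathbf 1:\ r\in\Delta_n,\ |t|\le\tfrac12\}\subseteq[-1,1]^n.$$

**Lemma 2.** *For $0<a\le1$, the class $\mathcal F$ has an $a$-cover in the supremum norm of size $\exp(O(\Gamma\log(2n)/a))$.*

*Proof.* Write $A_{ij}=\Gamma\langle u_i,v_j\rangle$ with vectors of length at most one, and set $\rho^2=a/(2\Gamma)$.

The average of $\lceil\rho^{-2}\rceil$ vectors $v_j$, drawn independently according to $r$, has mean squared distance at most $\rho^2$ from $\sum_jr_jv_j$. So $n^{\lceil\rho^{-2}\rceil}$ Euclidean balls of radius $\rho$ cover the convex hull of the $v_j$.

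The dual Sudakov inequality (Pajor and Tomczak-Jaegermann, 1986) states that, for any seminorm on a Euclidean space, the Euclidean unit ball is covered by $\exp(O((\mathbb E\|g\|)^2/\rho^2))$ seminorm balls of radius $\rho$. Here $g$ is a standard Gaussian vector. For $\|z\|=\max_i|\langle u_i,z\rangle|$ we have $\mathbb E\|g\|\le\sqrt{2\log(2n)}$. Each Euclidean ball of radius $\rho$ is therefore covered by $\exp(O(\log(2n)/\rho^2))$ seminorm balls of radius $\rho^2$.

Together these approximate every $Ar$ to within $\Gamma\rho^2=a/2$. A grid of $O(1/a)$ values of $t$ completes the cover. ∎

**Lemma 3.** *Let $m\ge1$, and let $\mathcal M$ be a random family of pairs $(\alpha,\beta)$ of nonnegative vectors in $\mathbb R^n$ with $\|\alpha\|_1\le m$. Suppose that, for every fixed $T\subseteq[n]$ and $s>0$,*
$$\Pr\big[\exists(\alpha,\beta)\in\mathcal M:\ \alpha(T)>3\beta(T)+2s\big]\le e^{-s}.$$
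*Then, with probability at least $1-\delta$, all $(\alpha,\beta)\in\mathcal M$ and $f\in\mathcal F$ satisfy*
$$\langle\alpha,f_+\rangle\le12\langle\beta,f_+\rangle+\Lambda(\Gamma,n,m,\delta).$$

*Proof.* Let $I=\lceil\log_2(2m)\rceil$ and $a_i=2^{-i}$ for $1\le i\le I$. Take an $(a_i/4)$-cover $\mathcal F_i$ from Lemma 2, and put $s_i=\log(2^i|\mathcal F_i|/\delta)$.

Apply the hypothesis with $s=s_i$ to each set $\{j:g_j>3a_i/4\}$ with $g\in\mathcal F_i$. The total failure probability is at most $\delta$. If $g$ approximates $f$, this set contains $\{f>a_i\}$ and is contained in $\{f>a_i/2\}$. Hence, outside the failure event,
$$\alpha\{f>a_i\}\le3\beta\{f>a_i/2\}+2s_i$$
for all $i$, all $f$ and all pairs.

Every real $z\le1$ satisfies
$$z_+\le a_I+\sum_{i\le I}a_i\mathbf 1\{z>a_i\},\qquad\sum_{i\le I}a_i\mathbf 1\{z>a_i/2\}\le4z_+.$$
Consequently,
$$\langle\alpha,f_+\rangle\le ma_I+12\langle\beta,f_+\rangle+2\sum_ia_is_i.$$
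Finally, $ma_I\le1$, and Lemma 2 gives $\sum_ia_is_i=O(I\Gamma\log(2n)+\log(1/\delta))$. ∎

**Lemma 4.** *Algorithm 1 terminates. Throughout its run, $\nu$ is nondecreasing, $\nu\le1/k$, and $\|\nu\|_1\le1+\log(n/k)$.*

*Proof.* Consider a minimization in step 5, and let $r\in W$ satisfy $r\le\nu'$. As a function of $z_j$, each summand of the objective strictly decreases up to $\nu_j$ and strictly increases afterwards. Since $\max(r,\nu)$ is feasible, it follows that $\nu'=\max(r,\nu)$. This proves monotonicity and the bound $\nu\le1/k$.

For any $r^*\in W$, first-order optimality and the inequality $z\log(z/u)\ge z-u$ give
$$\sum_jr_j^*\log\frac{\nu_j'}{\nu_j}\ \ge\ \sum_j\nu_j'\log\frac{\nu'_j}{\nu_j}\ \ge\ \|\nu'\|_1-\|\nu\|_1.\tag{6}$$
The sets $W$ are nested, because $U$ and $\tau$ only increase. A point $r^*$ of the set used in the latest minimization therefore belongs to all earlier sets. Summing (6) with this one point, starting from the uniform vector, gives
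$$\|\nu'\|_1-1\le\sum_jr_j^*\log(n\nu'_j)\le\log(n/k).$$

After a minimization, $\nu'$ dominates a point of $W$. The next round therefore either adds a column or doubles $\tau$. There are finitely many columns, and $W$ is empty once $\tau>\frac12$. So the algorithm terminates. ∎

**Lemma 5.** *(a) Algorithm 1 returns in step 2 with probability at most $e^{-K}$.*

*(b) Fix $T\subseteq[n]$ and $s>0$. With probability at least $1-e^{-s}$, after every execution of step 1,*
$$K\nu(T)\le3\tfrac Kk|T\cap U|+2s.$$

*Proof.* The increments $d_j=K(\nu'_j-\nu_j)\ge0$ are determined before step 1 tosses its independent coins. We use Ville's inequality: a nonnegative supermartingale that starts at most at one ever exceeds $e^s$ with probability at most $e^{-s}$.

(a) Column $j$ is added with probability at most $d_j$, and $1+d_j\le e^{d_j}$. So $2^{|U|-k}e^{-K\|\nu\|_1}$ is a supermartingale starting at one. By Lemma 4, with probability at least $1-e^{-K}$ we always have
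$$|U|\le k+\frac{K(2+\log(n/k))}{\log2}\le4K\log(en/k).$$

(b) Let $\Phi=2^{-|T\cap U|}e^{K\nu(T\setminus U)/2}$, which starts at most at one. In step 1, the factor belonging to $j\in T\setminus U$ is multiplied by $e^{d_j/2}$ if $j$ is not added, and by at most $\frac12$ if it is. The expected multiplier is at most
$$e^{-d_j/2}+\tfrac12(1-e^{-d_j})=1-\tfrac12(1-e^{-d_j/2})^2\le1.$$
Thus $\Phi$ is a supermartingale. With probability at least $1-e^{-s}$ we always have $K\nu(T\setminus U)\le2s+2|T\cap U|$. Add the bound $K\nu(T\cap U)\le\frac Kk|T\cap U|$ and use $k\le K$. ∎

## Appendix B: Omitted Proofs from Section 5

All matrices below are completed by skew-symmetry, and unspecified entries are zero. Populations form a convex set that contains the zero matrix.

**Lemma 6.** *The following are populations.*

*(a) For pairwise disjoint sets $X_1,Y_1,X_2,Y_2,\dots$, the matrix with entries $\frac12$ on each $X_b\times Y_b$.*

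*(b) For odd $K$, disjoint sets $H=[K]\times\{\pm1\}$ and $Z$, and any $B\in\{\pm1\}^{[K]\times Z}$, the matrix with entry $sB_{li}/(8\sqrt K)$ at $((l,s),i)\in H\times Z$.*

*Proof.* (a) Take a ranking in the order $X_1,Y_1,X_2,Y_2,\dots$, followed by all other responses. Form a second ranking by reversing it and then moving each $X_b$ back in front of $Y_b$. The two rankings agree exactly on the specified pairs. Average them.

(b) Let $B_i$ be column $i$ of $B$. For uniform $\omega\in\{\pm1\}^K$, put $\phi(l,s)=s\omega_l$ and $\psi(i)=\mathrm{sign}\langle\omega,B_i\rangle$. These signs split $H$ into $H_\pm$ and $Z$ into $Z_\pm$.

Average two matrices from (a): one on $H_+\times Z_+$ and $H_-\times Z_-$, the other on $Z_-\times H_+$ and $Z_+\times H_-$. The result has entries $\phi\psi/4$ on $H\times Z$. Its expectation over $\omega$ has entries $sB_{li}b/4$, where $b=\mathbb E|\sum_l\omega_l|/K$. Hölder's inequality with the second and fourth moments gives $b\ge1/\sqrt{3K}$. Mixing with the zero matrix gives the claim. ∎

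### Proof of Theorem 3

Let $m=\min\{\lfloor n/4\rfloor,\lfloor1/(128\eta)\rfloor\}$. Partition the responses into $X=\{x_1,\dots,x_m\}$, $Y=\{y_1,\dots,y_m\}$ and a set $Z$ with $|Z|\ge n/2$. Define
$$M(x_j,y_l)=\mathbf 1\{j=l\}-\frac1m,\qquad M(u,z)=\frac1{8m}\quad(u\in X\cup Y,\ z\in Z).$$
Let $M^{z,u}$ be obtained by adding $1$ to the entry $M(z,u)$. Each of these matrices is a sum of at most four parts, and half of each part is a population by Lemma 6(a). So $M/8$ and $M^{z,u}/8$ are populations. Duality gap at most $\eta$ implies that every response has payoff at most $\theta=1/(32m)$ in the unscaled matrix.

Suppose that $p$ meets this condition for $M$. The payoffs of $x_j$ and $y_j$ give
$$p(y_j)-\frac{p(Y)}m+\frac{p(Z)}{8m}\le\theta,\qquad\frac{p(X)}m-p(x_j)+\frac{p(Z)}{8m}\le\theta.$$
Averaging over $j$ shows that $p(Z)\le\frac14$. So one of two cases holds.

- If $p(X)\ge\frac38$, every $x_j$ has mass at least $\frac3{8m}-\theta$.
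- If $p(Y)\ge\frac38$, the numbers $p(Y)/m+\theta-p(y_j)$ are nonnegative with mean $\theta$. By Markov's inequality, at least half of the $y_j$ have mass at least $\frac3{8m}-\theta$.

In both cases, at least a quarter of all $u\in X\cup Y$ have $p(u)\ge\frac1{4m}$. For such $u$ and any $z\in Z$,
$$M^{z,u}(z,p)\ge\frac1{4m}-\frac1{8m}>\theta.$$

Now choose $(z,u)$ uniformly among the at least $mn$ possibilities. With the same coins, the algorithm behaves identically on $M/8$ and $M^{z,u}/8$ unless it queries that pair. Its failure probability on the random modified instance is therefore at least $\frac9{10}\cdot\frac14-\frac Q{mn}$. This must be at most $\frac1{10}$, so $Q\ge mn/8$. ∎

### Proof of Theorem 4

**The instance.** Let $n=2\lfloor C/2\rfloor K$, so that $8K\le n\le CK$ and $n\ge CK/2$. Put $L=\log n$ and $w=c_1/L\le\frac14$. We first choose the absolute constant $c_1$ small, and then $c$ small and $c_0$ large.

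The responses form three disjoint groups: $G$ of size $K$, $H=[K]\times\{\pm1\}$, and $Z$ of size $n$. The base policy gives them masses $\frac14,\frac14,\frac12$ and is uniform within each group.

Fix $B\in\{\pm1\}^{[K]\times Z}$ whose rows sum to zero and whose distinct columns satisfy
$$|\langle B_i,B_{i'}\rangle|=O(\sqrt{KL}).$$
Such a matrix exists. Choose independent uniformly random balanced rows, note that $\mathbb E[B_{li}B_{li'}]=-1/(n-1)$, and apply Hoeffding's inequality with a union bound.

The only hidden information is a uniformly random map $\sigma:G\to Z$. For $j\in G$, $i\in Z$ and $(l,s)\in H$, set
$$M(i,j)=\mathbf 1\{\sigma(j)=i\}-\frac1{2K},\qquad M(j,(l,s))=\frac w{4K},\qquad M((l,s),i)=\frac{sB_{li}}{\sqrt K}.$$
This is a sum of four parts, and an eighth of each is a population by Lemma 6. For the indicator part, use the blocks $\{i\}\times\sigma^{-1}(i)$. Hence $A=M/32$ is a population.

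**The comparator.** Define
$$m_i=|\sigma^{-1}(i)|,\qquad v_l=\sum_{j\in G}B_{l,\sigma(j)},\qquad X_i=\sum_{j:\,\sigma(j)\ne i}\langle B_i,B_{\sigma(j)}\rangle,$$
and the signed measure of total mass one
$$\pi_\sigma(j)=\frac wK,\qquad\pi_\sigma(i)=\frac{wm_i}K,\qquad\pi_\sigma(l,s)=\frac{1-2w+s\,w\,v_l/\sqrt K}{2K}.$$

By the Chernoff and Hoeffding bounds, with probability at least $1-n^{-10}$ we have $m_i=O(L)$ for all $i$ and $|v_l|=O(\sqrt{KL})$ for all $l$. For small $c_1$ this gives $wm_i\le\frac12$ and $w|v_l|/\sqrt K\le\frac12$. Then $\pi_\sigma$ is a policy. Its density ratio is at most $1$ on $G$, at most $8$ on $H$, and at most $n/K\le C$ on $Z$. Call such a map $\sigma$ *admissible*.

For every $\sigma$, the payoffs of $\pi_\sigma$ against the three groups are
$$M(\pi_\sigma,j)=\frac{wm_{\sigma(j)}}K-\frac w{2K}-\frac{(1-2w)w}{4K}\ge\frac w{4K},\tag{7}$$
$$M(\pi_\sigma,(l,s))=\frac{w^2}{4K}-\frac{s\,w\,v_l}{K^{3/2}},\tag{8}$$
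$$M(\pi_\sigma,i)=\frac w{2K}-\frac{wm_i}K+\frac w{K^2}(Km_i+X_i)=\frac w{2K}+\frac{wX_i}{K^2}.\tag{9}$$
Since the rows of $B$ sum to zero, $\mathbb Ev_l=0$ and $\mathbb EX_i=-K^2/n\ge-K/8$.

**What the algorithm learns.** Condition on its coins and generations, which are independent of $\sigma$. Let $Q$ be its query budget. The only informative queries ask whether $\sigma(j)=i$. As extra help, reveal $\sigma(j)$ once $n/2$ distinct values have been excluded for it. This happens at most $2Q/n$ times. Given the transcript, the values $\sigma(j)$ remain independent, and each is either known or uniform on the values not yet excluded.

Fix $f:Z\to[-b,b]$, and consider the martingale of conditional expectations of $\sum_jf(\sigma(j))$. Its increments are at most $2b$ in absolute value.

Suppose a query tests the value $i$ for $\sigma(j)$, when $d>n/2$ values remain and $f$ has mean $\bar f$ on them. The increment is $f(i)-\bar f$ with probability $1/d$, and $-(f(i)-\bar f)/(d-1)$ otherwise. Its variance is at most $4b^2/(d-1)\le8b^2/n$. Each extra revelation has variance at most $b^2$. So the conditional variances sum to at most $V=10b^2Q/n$.

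Freedman's inequality (1975) bounds the probability of a deviation of size $u$ by $2\exp(-u^2/(2V+4bu/3))$. Our assumptions give $Q/n=O(cK/L^3)$ and $K\ge c_0L^4$. Hence, except with probability $n^{-12}$, the martingale ends within
$$O\big(b(\sqrt{QL/n}+L)\big)\le\frac{bw\sqrt K}8$$
of its initial value, provided $c$ is small and $c_0$ is large.

Apply this to every $v_l$, with $b=1$, and to every $X_i$, with $b=O(\sqrt{KL})$. For $X_i$ the deviation is $O(wK\sqrt L)$, which is at most $K/8$ for small $c_1$. So, with probability at least $1-n^{-10}$, the final transcript $\mathcal T$ satisfies
$$\big|\mathbb E[v_l\mid\mathcal T]\big|\le\frac{w\sqrt K}8\ \text{ for all }l,\qquad\mathbb E[X_i\mid\mathcal T]\ge-\frac K4\ \text{ for all }i.$$
On this event, (7)–(9) give $\mathbb E[M(\pi_\sigma,y)\mid\mathcal T]\ge w^2/(8K)$ for every response $y$. This includes the output $\hat y$, which is determined by $\mathcal T$.

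**Conclusion.** We always have $|M(\pi_\sigma,y)|=O(\sqrt K)$. Exceptional transcripts and inadmissible maps therefore change the expectation by $O(\sqrt K\,n^{-10})$. For large $c_0$, averaging also over the algorithm's randomness gives
$$\mathbb E\big[M(\pi_\sigma,\hat y)\,\mathbf 1\{\sigma\text{ admissible}\}\big]\ge\frac{w^2}{16K}.$$
So for some admissible $\sigma$, the output law $\hat\pi$ satisfies $M(\pi_\sigma,\hat\pi)\ge w^2/(16K)$. For that population,
$$\mathrm{DualGap}_C(\hat\pi)\ge\frac{w^2}{256K}\ge\frac{c}{K\log^2(CK)}.\qquad∎$$
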